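\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\dSP}{\delta_{SP0}}
\newcommand{\dRT}{\delta_{RT0}}
\newcommand{\dPS}{\delta_{PS1}}
\newcommand{\dTR}{\delta_{TR1}}
\newcommand{\half}{\tfrac12}
\newcommand{\xint}{x_{\mathrm{int}}}
\newcommand{\nint}{n_{\mathrm{int}}}
\newcommand{\bint}{\beta_{\mathrm{int}}}
\newcommand{\xt}[1]{x_{\mathrm{t}#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}

\title{Solving for rationality: a short classification of logit fixed points in a feedback-evolving game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a feedback-evolving game, a population alters a shared resource, and the resource alters the population's payoffs. Paarporn classified the fixed points of such a game under logit learning, assuming that defection is dominant when the resource is full, that the depleted game is a coordination game in which cooperation is risk dominant, and that restoration is slower than degradation. We give a short proof of the whole classification under the same assumptions, correcting two slips in its printed statement. We solve the boundary equilibrium equation for the rationality parameter. One sign identity then yields the number, monotonicity and limits of all boundary fixed points. The same computation decides their local stability and shows that the Hopf threshold lies in the range where the interior fixed point exists. One degenerate parameter value in the stability analysis is treated separately.
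\end{abstract}

\section{Introduction}

A common resource can be ruined by users who each act in their own interest \cite{hardin}. Feedback-evolving games model this process by letting payoffs depend on the state of the resource, which in turn responds to what the population does \cite{weitz}. When agents imitate one another, such models can produce collapse, a sustained resource, or oscillations \cite{weitz,tilman,gong}.

Paarporn \cite{paarporn} replaced imitation by logit learning \cite{sandholm}, in which a parameter $\beta\ge0$ measures how reliably agents choose the better action. The main theorem of that work \cite[Thm.~3.1]{paarporn} lists all fixed points for every $\beta$, in the parameter regime recalled in Section~\ref{sec:background}. Its proof fixes $\beta$ and counts the intersections of a line with a scaled log-odds curve. It uses a six-part lemma, separate arguments for the two halves of the depleted edge of the state space, and two further cases on the opposite edge.

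On either edge, the equation to be solved defines the symmetric logit equilibria \cite{mckelvey} of a $2\times2$ game. It has also been studied through tangency conditions \cite{kianercy}, by locating its roots relative to two critical points \cite{leonardos}, and with the $r$-Lambert function \cite{gavin}. The closest work in method is that of Yang, Piliouras and Basanta \cite{ypb}. For two populations of Q-learners, they write the temperature $1/\beta$ as a function of the equilibrium and read stability from its slope. We borrow both ideas. We also study a ratio by differentiating the numerator of its derivative, the standard device behind l'Hospital-type rules for monotonicity \cite{pinelis,zhyang}.

The contribution of this paper is a proof of the classification in which all boundary branches are handled together. Let $L$ be the log-odds of cooperation and $g$ the payoff difference along an edge. The state $x$ is a fixed point when $\beta$ equals $B(x)=L(x)/g(x)$, and
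\[
(g^2B')'=gL''.
\]
Since $L''$ has the sign of $L$, the right side is positive exactly where $B$ is positive. Thus the requirement $\beta>0$ itself supplies the monotonicity that is needed. The branches of fixed points are the inverses of the monotone pieces of $B$, so their number, direction and limits are obtained at once. The proof uses only one-variable calculus and no auxiliary lemma.

Section~\ref{sec:background} sets out the notation and assumptions. Section~\ref{sec:model} proves the classification (Theorem~\ref{thm:main}) and deduces the stability of the boundary fixed points. Section~\ref{sec:bif} recovers the bifurcation theorem of \cite{paarporn} (Theorem~\ref{thm:interior}).

\section{Background: games with environmental feedback}\label{sec:background}

We use the notation of \cite{paarporn}. The state is $(x,n)\in\Gamma:=[0,1]^2$, where $x$ is the fraction of cooperators and $n$ is the resource level. The payoff of a cooperator minus that of a defector is
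\begin{equation}
\begin{aligned}
g(x,n):={}&(1-n)\,[\dRT x+\dSP(1-x)]\\
&-n\,[\dTR x+\dPS(1-x)],
\end{aligned}
\end{equation}
where the four $\delta$'s are constants. Thus $\partial g/\partial x=an+b$, with
\[
b:=\dRT-\dSP,\qquad a:=\dPS-\dTR-b.
\]
Cooperators restore the resource at rate $\theta>0$, and defectors degrade it at rate $1$. The standing assumptions are those of \cite{paarporn}.

\begin{assumption}\label{as:1}
$\dTR>0$ and $\dPS>0$.
\end{assumption}
\begin{assumption}\label{as:2}
$\theta<1$.
\end{assumption}
\begin{assumption}\label{as:3}
$\dSP<0$ and $\dRT>-\dSP$.
\end{assumption}

We need the values of $g$ on three segments. On the two horizontal edges of $\Gamma$,
\begin{equation}\label{eq:edges}
g(x,1)<0,\qquad g(x,0)=b(x-x_0),
\end{equation}
where $b>0$ and
\[
x_0:=\frac{|\dSP|}{\dRT+|\dSP|}\in(0,\half).
\]
On the vertical line through $\xint:=1/(1+\theta)\in(\half,1)$,
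\begin{equation}\label{eq:vertical}
(1+\theta)\,g(\xint,n)=D(\bar n-n),
\end{equation}
where
\[
\begin{aligned}
D&:=\dRT+\theta\dSP+\dTR+\theta\dPS>0,\\
\bar n&:=(\dRT+\theta\dSP)/D\in(0,1).
\end{aligned}
\]

\section{Model: logit learning}\label{sec:model}

For a rationality level $\beta\ge0$ and a time-scale constant $\epsilon>0$, the dynamics are
\begin{equation}\label{eq:LD}
\boxed{\begin{aligned}
\dot x&=F_1(x,n):=\frac{e^{\beta g(x,n)}}{1+e^{\beta g(x,n)}}-x,\\
\dot n&=F_2(x,n):=\epsilon\, n(1-n)\big((1+\theta)x-1\big).
\end{aligned}}\tag{LD}
\end{equation}
The square $\Gamma$ is forward invariant, because the field points inward on its vertical edges and is tangent to its horizontal edges. A fixed point is called a \emph{tragedy of the commons (TOC)} if $n=0$, a \emph{prosperity} point if $n=1$, and \emph{interior} if it lies in $(0,1)^2$. We name TOC points by their first coordinate.

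\subsection{Classification of fixed points}

\begin{theorem}[{cf.\ \cite[Thm.~3.1]{paarporn}}]\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold, except that item 1 allows any $\theta>0$. In items 2--4, let $\beta>0$.
\begin{enumerate}
\item For $\beta=0$, the fixed points of \eqref{eq:LD} are $(\half,0)$ and $(\half,1)$ if $\theta\ne1$, and all $(\half,n)$ with $n\in[0,1]$ if $\theta=1$.

\item There is an interior fixed point if and only if
\[
\beta>\bint:=\frac{(1+\theta)\log\theta^{-1}}{\dRT+\theta\dSP}.
\]
It is then unique and equals $(\xint,\nint)$, where
\begin{equation}\label{eq:nint}
\nint:=\bar n\,(1-\bint/\beta).
\end{equation}

\item Exactly one TOC fixed point $\xt3(\beta)$ exceeds $\half$. It increases strictly with $\beta$, equals $\xint$ at $\bint$, and tends to $1$ as $\beta\to\infty$. Moreover, there is a $\hat\beta>4/b$ with the following properties.
\begin{enumerate}
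\item For $\beta<\hat\beta$, there is no other TOC fixed point.
\item For $\beta\ge\hat\beta$, the other TOC fixed points are $\xt1\le\xt2<\half$, with $\xt1=\xt2$ if and only if $\beta=\hat\beta$. As $\beta$ grows to $\infty$, $\xt1$ decreases strictly to $0$ and $\xt2$ increases strictly to $x_0$.
\end{enumerate}

\item There is exactly one prosperity fixed point $(x^*,1)$. It has $x^*<\half$, and $x^*$ decreases strictly to $0$ as $\beta$ grows to $\infty$.
\end{enumerate}
\end{theorem}

This statement corrects two slips in \cite{paarporn}. Item 2 is printed there with $\beta\ge\bint$, but at equality $\nint=0$ and the point is not interior. The limit of $\xt2$ is printed as $|\dSP|/\dRT$ instead of $x_0$. In both places, the appendix of \cite{paarporn} arrives at the version given here.

\begin{proof}
1) If $\beta=0$, then $F_1=\half-x$ and $F_2(\half,n)=\epsilon n(1-n)(\theta-1)/2$, which gives the claim.

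Now let $\beta>0$ and put $L(x):=\log\frac{x}{1-x}$. Then $F_2=0$ means that $x=\xint$ or $n\in\{0,1\}$, and $F_1=0$ means that $0<x<1$ and
\begin{equation}\label{eq:fp}
L(x)=\beta g(x,n).
\end{equation}

2) We have $(1+\theta)L(\xint)=\bint D\bar n$. By \eqref{eq:vertical}, equation \eqref{eq:fp} at $x=\xint$ therefore reads $\bint\bar n=\beta(\bar n-n)$. Its only solution is \eqref{eq:nint}. This is always less than $1$, and it is positive exactly when $\beta>\bint$. At $\beta=\bint$ it gives the TOC point $\xint>\half$.

3) and 4) Fix $n\in\{0,1\}$ and view $g$ as an affine function of $x$. Since $g(\half)\ne0$, the functions $L$ and $g$ have no common zero. So \eqref{eq:fp} is equivalent to
\[
B(x)=\beta,\qquad\text{where } B:=L/g.
\]
By \eqref{eq:edges}, $B$ is positive exactly on the following intervals, and has the stated limits at their ends.
\[
\begin{array}{c|c|c|c}
\text{edge}&\text{interval}&\text{left end}&\text{right end}\\ \hline
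n=1&(0,\half)&\infty&0\\[2pt]
n=0&(\half,1)&0&\infty\\[2pt]
n=0&(0,x_0)&\infty&\infty
\end{array}
\]
Put $W:=L'g-Lg'$. Because $g''=0$,
\begin{equation}\label{eq:key}
B'=W/g^2,\qquad W'=L''g.
\end{equation}
Here $L'=\frac1{x(1-x)}$, and $L''=\frac{2x-1}{x^2(1-x)^2}$ has the sign of $L$. Hence $W'$ has the sign of $B$, and \emph{$W$ is strictly increasing on each of the three intervals.}

The value $W(\half)=4g(\half)$ is negative for $n=1$ and positive for $n=0$. So $W<0$ on the first interval and $W>0$ on the second. Thus $B$ is a decreasing bijection from the first interval onto $(0,\infty)$, and an increasing bijection from the second onto $(0,\infty)$. The inverses are $x^*(\beta)$ and $\xt3(\beta)$.

On the third interval, $B$ attains a minimum $\hat\beta$ at some $\hat x$, and $W(\hat x)=0$. So $W<0$ to the left of $\hat x$ and $W>0$ to the right. Thus $B$ is a decreasing bijection from $(0,\hat x]$ onto $[\hat\beta,\infty)$, and an increasing bijection from $[\hat x,x_0)$ onto $[\hat\beta,\infty)$. The inverses are $\xt1(\beta)$ and $\xt2(\beta)$.

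Each of the four inverses is strictly monotone in the same direction as its piece of $B$. As $\beta\to\infty$, it tends to the end of that piece at which $B$ is infinite. Finally, $W(\hat x)=0$ and $\hat x<\half$ give
\[
\hat\beta=\frac{L(\hat x)}{g(\hat x)}=\frac{L'(\hat x)}{b}=\frac1{b\,\hat x(1-\hat x)}>\frac4b.\qedhere
\]
\end{proof}

\subsection{Stability of boundary fixed points}

We call a fixed point \emph{stable} if it is locally asymptotically stable for the flow in $\Gamma$, and \emph{unstable} if it is not Lyapunov stable for that flow. At a fixed point the logit probability equals $x$, so the Jacobian has entries
\begin{equation}\label{eq:J}
\begin{aligned}
J_{11}&=\beta x(1-x)(an+b)-1,\\
J_{12}&=\beta x(1-x)\,\partial g/\partial n,\\
J_{21}&=\epsilon(1+\theta)\,n(1-n),\\
J_{22}&=\epsilon(1+\theta)(1-2n)(x-\xint).
\end{aligned}
\end{equation}
In \cite[Prop.~3.1]{paarporn}, the stability of $\xt1$ and $\xt2$ is found for sufficiently large $\beta$ by computing limits. The sign of $W$ decides it for all $\beta>\hat\beta$, in agreement with the picture known for a fixed environment \cite{kianercy,leonardos}.

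\begin{proposition}\label{prop:stab}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $\beta>0$.
\begin{enumerate}
\item A TOC fixed point $x\ne\xint$ is stable if and only if $x<\xint$ and $\beta bx(1-x)<1$. Specifically, $\xt3$ is stable for $\beta<\bint$ and unstable for $\beta>\bint$, $\xt1$ is stable for $\beta>\hat\beta$, and $\xt2$ is unstable for $\beta\ge\hat\beta$.
\item The prosperity fixed point is unstable.
\end{enumerate}
\end{proposition}

\begin{proof}
On either edge $J_{21}=0$, so the eigenvalues are $J_{11}$ and $J_{22}$. The point is stable if both are negative. If $J_{11}>0$, it repels along the invariant edge. If $J_{22}>0$, the distance to the edge grows exponentially near the point. In both of these cases it is unstable.

By \eqref{eq:J}, $J_{22}$ is positive at $(x^*,1)$, which proves item 2. At a TOC point, $J_{22}$ has the sign of $x-\xint$. This sign is negative at $\xt1$ and $\xt2$, and is that of $\beta-\bint$ at $\xt3$. Substituting $\beta=L/g$ gives
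\begin{equation}\label{eq:J11}
J_{11}=\frac{Lg'}{L'g}-1=-\frac{W}{L'g}.
\end{equation}
At $\xt3$, both $W$ and $g$ are positive, so $J_{11}<0$ for every $\beta>0$. On $(0,x_0)$ we have $g<0$, so $J_{11}$ has the sign of $W$. For $\beta>\hat\beta$, it is therefore negative at $\xt1$ and positive at $\xt2$.

It remains to treat $\hat x$ at $\beta=\hat\beta$, where $J_{11}=0$. For $x\in(\hat x,x_0)$ we have $L=Bg<\hat\beta g$, that is, $F_1(x,0)>0$. So $\hat x$ is unstable.
\end{proof}

The excluded point $(\xint,0)$ occurs only at $\beta=\bint$. It is listed as unstable in \cite[Prop.~3.1]{paarporn} and as stable in \cite[Thm.~4.2]{paarporn}. Lemma~\ref{lem:end} in the Appendix shows that it is stable for the flow in $\Gamma$.

\section{Bifurcation of the interior fixed point}\label{sec:bif}

As in \cite{paarporn}, periodic orbits are obtained from the following classical result.

\begin{theorem}[{Hopf; see \cite[Sec.~3]{marsden}}]\label{thm:hopf}
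Let a smooth family of planar vector fields have a smooth branch of fixed points $z(\beta)$, with eigenvalues $\alpha(\beta)\pm i\omega(\beta)$ for $\beta$ near $\beta^*$. Suppose that $\alpha(\beta^*)=0$, $\omega(\beta^*)>0$ and $\alpha'(\beta^*)\neq0$. Then a Hopf bifurcation occurs: there is a one-parameter family of nonconstant periodic orbits that shrink to $z(\beta^*)$ while their values of $\beta$ tend to $\beta^*$.
\end{theorem}

The trace and determinant computation below follows \cite{paarporn}. We add the inequality $\beta_h>\bint$, which places the bifurcation inside $\Gamma$ and is not checked there. Put $\kappa:=\xint(1-\xint)=\theta/(1+\theta)^2$.

\begin{theorem}[{cf.\ \cite[Thm.~4.2]{paarporn}}]\label{thm:interior}
Under Assumptions \ref{as:1}--\ref{as:3}, the number
\[
\beta_h:=\frac1{a\bar n+b}\left(\frac1\kappa+\frac{a(1+\theta)}{D}\log\theta^{-1}\right)
\]
exceeds $\bint$. The fixed point $(\xint,\nint)$ is stable for $\beta\in[\bint,\beta_h)$. At $\beta_h$ its eigenvalues are purely imaginary and a Hopf bifurcation occurs. For $\beta$ slightly above $\beta_h$ it is an unstable focus.
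\end{theorem}

\begin{proof}
First,
\[
\begin{aligned}
a\bar n+b&=(1-\bar n)(\dRT-\dSP)+\bar n(\dPS-\dTR)\\
&=\frac{1+\theta}{D}\,(\dRT\dPS-\dSP\dTR)>0.
\end{aligned}
\]
At $(\xint,\nint)$ we have $J_{22}=0$. By \eqref{eq:nint}, $\beta\nint=\beta\bar n-\frac{1+\theta}{D}\log\theta^{-1}$. Hence \eqref{eq:vertical} and \eqref{eq:J} give
\[
\begin{aligned}
\operatorname{tr}J&=\kappa(a\bar n+b)(\beta-\beta_h),\\
\det J&=\epsilon\beta\kappa D\,\nint(1-\nint).
\end{aligned}
\]
At $\beta=\bint$ the point is $(\xt3,0)$, where $\operatorname{tr}J=J_{11}<0$ by \eqref{eq:J11}. So $\beta_h>\bint$.

For $\beta>\bint$ the determinant is positive, so the point is stable for $\beta\in(\bint,\beta_h)$. Lemma~\ref{lem:end} covers $\beta=\bint$. Near $\beta_h$ we have $(\operatorname{tr}J)^2<4\det J$, so the eigenvalues are not real. Their real part $\half\operatorname{tr}J$ crosses zero at $\beta_h$ with positive slope. This gives the unstable focus and the hypotheses of Theorem~\ref{thm:hopf}.
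\end{proof}

\section{Conclusion and Future Work}

Under Assumptions \ref{as:1}--\ref{as:3} and for $\beta>0$, the fixed points of \eqref{eq:LD} are determined by one linear equation in the interior and by the ratio $L/g$ on the boundary. Identity \eqref{eq:key} gives the shape of this ratio, and \eqref{eq:J11} converts its slope into stability along the edge. We have not addressed the stability of the periodic orbits or their disappearance at high rationality. Both are observed numerically in \cite{paarporn} and are not part of its theorems.

\section*{Appendix}

At $\beta=\bint$, the Jacobian at $(\xint,0)$ has a zero eigenvalue, so linearization does not decide stability. This endpoint of Theorem~\ref{thm:interior} plays no role in Theorem~\ref{thm:main}. We treat it with the usual energy function of a damped oscillator and LaSalle's principle \cite[Thm.~4.4]{khalil}. The principle states that if $V$ is $C^1$ and $\dot V\le0$ on a compact forward invariant set, then every trajectory in that set approaches the largest invariant subset on which $\dot V=0$.

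\begin{lemma}\label{lem:end}
Under Assumptions \ref{as:1}--\ref{as:3}, the fixed point $z=(\xint,0)$ is stable at $\beta=\bint$.
\end{lemma}

\begin{proof}
Let $\varphi(n):=F_1(\xint,n)$ and $\gamma:=\epsilon(1+\theta)$. The function $\varphi$ is smooth, vanishes at $0$, and is strictly decreasing by \eqref{eq:vertical}. Hence
\[
V(x,n):=\frac\gamma2(x-\xint)^2-\int_0^n\frac{\varphi(\nu)}{\nu(1-\nu)}\,d\nu
\]
is smooth for $n<1$, vanishes at $z$, and is positive elsewhere on $[0,1]\times[0,1)$. Along \eqref{eq:LD},
\[
\dot V=\gamma\,(x-\xint)\big(F_1(x,n)-F_1(\xint,n)\big).
\]
Since $z=(\xt3,0)$, equation \eqref{eq:J11} gives $\partial F_1/\partial x<0$ at $z$. The same holds on a small rectangle $R=[\xint-\eta,\xint+\eta]\times[0,\eta]$. So $\dot V\le0$ on $R$, with equality only if $x=\xint$.

Because $\Gamma$ is forward invariant, the small sublevel sets of $V$ in $R$ are compact forward invariant neighborhoods of $z$ in $\Gamma$, and they shrink to $z$. This gives Lyapunov stability. A trajectory that stays on the line $x=\xint$ has $\varphi(n)=0$, and hence $n=0$. By LaSalle's principle, every trajectory starting in one of these neighborhoods converges to $z$.
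\end{proof}

\end{document}
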